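\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\tb}{\mathbf{t}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vf}{\mathfrak{V}}
\newcommand{\Yf}{\mathfrak{Y}}
\newcommand{\If}{\mathfrak{I}}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{On The Optimality of Sample Complexity Bounds\\ for $\ell_p$ Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

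\begin{document}
\maketitle

\begin{abstract}
When a dictionary with $d$ atoms in dimension $m$ is learned from $n$ samples under an $\ell_p$ penalty, the empirical cost is known to be uniformly within $O(\sqrt{md\log L\log n/n})$ of its expectation, where $L$ is a Lipschitz constant. We study how far this estimate can be improved. For exponents $p$ that are polynomially small in $m$ and weak regularization, we show that the worst case deviation has the exact order $\min\{1,\sqrt{md\log(1/p)/(pn)}\}$. Thus the whole product $md\log L$ is attained up to a constant factor, although the effect of $L$ stops at a level determined by $p$ and $m$. For fixed exponents we obtain a dichotomy. With $d=m$, $n\ge m^2$ and weak regularization, the deviation is at least $m^{1-o(1)}/\sqrt n$ for every $p\neq2$, whereas it is always $O(\log n\sqrt{m/n})$ for $p=2$.
\end{abstract}

\noindent\textbf{Index Terms:} Dictionary learning, sample complexity, lower bounds, bit extraction, locally decodable codes

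\section{Introduction}
Sparse coding approximates a signal $\x\in\R^m$ by $\Db\al$, where the dictionary $\Db\in\R^{m\times d}$ has columns of unit norm. The coefficients are charged a penalty, which here is
\begin{equation}
g(\al)=\|\al/\lambda\|_p^q,\qquad p,q,\lambda>0.
\end{equation}
A dictionary is selected by its average cost on $n$ training signals, so one wants this average to be close to its expectation for all dictionaries at once. Seibert, Kleinsteuber, Gribonval, Jenatton and Bach \cite{seibert}, specializing \cite{gribonval}, bound the largest gap by a multiple of $\sqrt{\beta\log n/n}$ for signals in the unit ball. Their driving constant is
\begin{equation}\label{eq:beta}
\beta=\tfrac{md}{8}\max\{\log(6\sqrt8L),1\},\qquad L=\lambda\, d^{\max\{1-1/p,0\}}\,2^{-1/q}.
\end{equation}

Both factors of $\beta$ come from a covering argument, and either could be an artifact of it. The factor $md$ counts every entry of every atom, although norm constraints often remove the dimension from such bounds. The factor $\log L$ counts the digits of each entry. We prove two results about these factors, stated precisely in Theorem~\ref{thm:main}.
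\begin{itemize}
\item For small $p$, the cost of sparse coding can read about $p^{-1}\log(1/p)$ bits per entry of the dictionary, each with a constant margin. It can never read more than about $p^{-1}\log(2m/p)$, whatever the value of $\lambda$. For polynomially small $p$ the two estimates match, and they show that $\beta$ is attained up to a constant factor.
\item For each fixed $p\ne2$, the factor $md$ is necessary up to $m^{o(1)}$ in a range of $d$ that includes $d=m$. This covers nonconvex penalties, the Lasso, and smooth penalties such as $\|\al\|_4^4$. For $p=2$ the factor drops to $\min\{m,d\}$.
\end{itemize}

Other upper bounds, for constrained coefficients, are given in \cite{maurerpontil,vainsencher,liu}. The closest lower bound in the literature that we know of is of order $\sqrt{d/n}$ and concerns $K$-means \cite{bll}. The bounds of \cite{jung} concern a different quantity, the error in estimating a generating dictionary. The VC dimension of polytopes with a given number of vertices was recently determined in \cite{kk}, but a VC bound carries no margin and so does not bound the deviation from below.

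We borrow several ideas. Bit extraction comes from VC bounds for neural networks \cite{bmm}, and is applied to losses defined by optimization in \cite{le}. Forcing binary variables by a concave power is familiar from hardness proofs \cite{ge}. Codes are used against uniform convergence in convex optimization in \cite{feldman}, and Bri\"et, Dvir and Gopi \cite{bdg} relate locally decodable codes to slow uniform laws of large numbers. Our task is to carry out such decoding, with a large margin, inside a single sparse coding problem of dimension $m$.

\section{Problem Statement \& Notation}
Let $\mathfrak D$ be the set of $m\times d$ matrices with unit columns and $\mathfrak P$ the set of distributions on the unit ball of $\R^m$. For any matrix $\Ab$, let $\|\Ab\|$ be its largest Euclidean column norm and put
\[
\phi_{\Ab}(\x)=\min_{\al}\tfrac12\|\x-\Ab\al\|_2^2+\|\al\|_p^q .
\]
The cost of a signal in the unit ball is $f_\x(\Db)=\phi_{\lambda\Db}(\x)\in[0,\frac12]$. Its average over independent samples $\Xb=[\x_1,\dots,\x_n]$ from $\PP$ is $F_\Xb(\Db)$. We study
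\begin{equation}
\Delta_n(\PP)=\EE\sup_{\Db\in\mathfrak D}\big|F_\Xb(\Db)-\EE_{\x\sim\PP}f_\x(\Db)\big|,
\qquad \Delta_n=\sup_{\PP\in\mathfrak P}\Delta_n(\PP).
\end{equation}
By McDiarmid's inequality, the supremum is within $\sqrt{u/(8n)}$ of its mean with probability at least $1-2e^{-u}$, so it suffices to treat the mean.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $q$ unless stated otherwise. The variables $\epsilon_i$ are independent random signs. Symmetrization gives $\Delta_n\le4\mathcal R_n+n^{-1/2}$, where
\[
\mathcal R_n=\sup_{\Xb}\EE\sup_{\Db}\tfrac1n\textstyle\sum_i\epsilon_if_{\x_i}(\Db).
\]
We refer to \cite{vershynin} for this and the other standard probabilistic tools.

We use the following \emph{normal form} twice. A matrix of rank $k$ equals $\Ab_0\Cb$, where $\Ab_0$ consists of $k$ of its columns, and $\Cb$ has entries in $[-1,1]$ and contains the $k\times k$ identity. To see this, choose the columns spanning the largest volume and apply Cramer's rule.

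\section{Sample Complexity Results}
We first show that dictionaries can imitate linearly constrained $\ell_p$ minimization, and that storing many bits in the cost forces a large deviation. We then give two ways of storing bits, each with a companion upper bound.

\subsection{Role of the Constraint Set}
A \emph{program} consists of a subspace $\Vf\subset\R^{d_0}$ of codimension $m_1$ and an output matrix $\Tb\in\R^{m_0\times d_0}$. It is \emph{admissible} if $m_0+m_1\le m/3$ and $d_0\le d/2$. Its value at tolerance $\delta$ is
\[
V_\delta(\x)=\inf\{\|\al\|_p^p:\ \al\in\Vf,\ \|\Tb\al-\x\|_2\le\delta\}.
\]
We describe a program by listing variables, homogeneous linear equations, and a cost $\sum_iw_i|l_i|^p$ with linear forms $l_i$. Then $\Vf$ consists of the vectors $(w_i^{1/p}l_i)_i$ given by the solutions. If there are $k$ equations, and all but $k'$ of the forms are distinct variables, then $m_1\le k+k'$.

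Fix two disjoint blocks of $\lfloor m/3\rfloor$ coordinates of $\R^m$ that avoid the last coordinate. For $\x\in\R^{m_0}$, let $\bar\x$ carry a copy of $\x/\sqrt2$ at the start of each block and zeros elsewhere.

\begin{proposition}\label{prop:real}
Consider an admissible program, $0<\delta,\varepsilon\le1\le\bar V$, and $\Theta\ge\max\{m,\|\Tb\|,\bar V,1/\delta,1/\varepsilon\}$. Put $\psi(v)=\frac{\delta^2}{16}(\max\{v,0\}/\bar V)^{q/p}$. If $\lambda\ge\Theta^{C\max\{p,1/p\}}$, there is $\Db\in\mathfrak D$ such that for all $\x$
\[
\psi\big(\min\{\bar V,V_\delta(\x)-\varepsilon\}\big)\le f_{\bar\x}(\Db)\le\psi\big(V_0(\x)\big).
\]
\end{proposition}

\begin{proof}
Write $\Vf=\ker\Cb$ with $\Cb$ in normal form, and set
\[
R=(4^p\Theta^3)^{\max\{1,1/p\}},\qquad \rho=(\delta^2/16)^{1/q}(2\bar V)^{-1/p},\qquad
\Bb=\begin{pmatrix}\Tb\\ R\Cb\end{pmatrix}.
\]
The assumption on $\lambda$ ensures $\lambda\ge\|\Bb\|/\rho$. The first $2d_0$ columns of $\lambda\Db$ are two copies of $\Bb/(\sqrt2\rho)$, one in each block. We bring their norms up to $\lambda$ through the last coordinate, with a plus sign in the first copy and a minus sign in the second. All remaining atoms equal the last basis vector.

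If $\al\in\Vf$ and $\Tb\al=\x$, then $\rho(\al,\al,\mathbf 0)$ represents $\bar\x$ exactly, at penalty $\psi(\|\al\|_p^p)$. This proves the upper estimate.

For the lower estimate we may assume $f_{\bar\x}(\Db)<\psi(\bar V)=\delta^2/16$. Let $\rho(\al,\al',\al'')$ be a minimizer, where $v=\|\al\|_p^p\le\|\al'\|_p^p$, say. Then $\psi(v)\le f_{\bar\x}(\Db)$, so $v<\bar V$. The residual in the block of $\al$ gives
\[
\|\Tb\al-\x\|_2\le\delta/2,\qquad \|\Cb\al\|_\infty\le\delta/(2R).
\]
Subtract $\Cb\al$ from the coordinates of $\al$ on which $\Cb$ is the identity. The result lies in $\Vf$, and the output moves by at most $m\|\Tb\|\delta/(2R)\le\delta/2$. The cost grows by at most $mR^{-p}$ if $p\le1$, and by at most $mp2^p\bar V/R$ if $p>1$. Both are at most $\varepsilon$, so $V_\delta(\x)\le v+\varepsilon$.
\end{proof}

\subsection{Probability Distribution}
We say that the cost \emph{stores $H$ bits with margin $\gamma$ and $K$ probes} if the following holds. There are signals $\x_{i,k}$ in the unit ball ($i\le H$, $k\le K$), signs $\varsigma_k$ and a number $\vartheta$, such that each $\sigma\in\{\pm1\}^H$ has a dictionary $\Db_\sigma\in\mathfrak D$ with
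\[
\sigma_i\Big(\sum_k\varsigma_kf_{\x_{i,k}}(\Db_\sigma)-\vartheta\Big)\ge\gamma\qquad\text{for all }i.
\]

\begin{proposition}\label{prop:dist}
In this situation, let $\PP$ put mass $\frac12$ at the origin and mass $\frac1{2HK}$ at each $\x_{i,k}$. Then $\Delta_n(\PP)\ge\frac{\gamma}{4K^2}\min\{1,\sqrt{H/n}\}$ for all $n$.
\end{proposition}

\begin{proof}
Draw $n$ independent uniform pairs $(i,k)$. For each draw, a random sign sends $\x_{i,k}$ to one of two samples $\Xb,\Xb'$ and the origin to the other. Both samples have law $\PP^n$, and $f_{\mathbf 0}=0$. Hence
\[
2n\Delta_n(\PP)\ge\EE\sup_\Db\Big|\sum_{i,k}Z_{i,k}f_{\x_{i,k}}(\Db)\Big|,
\]
where $Z_{i,k}$ is the sum of the signs of the draws equal to $(i,k)$. The family $(Z_{i,k})$ has the law of $(\epsilon_{i,k}|Z_{i,k}|)$. By Jensen's inequality, the right side is at least
\[
\EE|Z_{1,1}|\cdot\max_k\EE\sup_\Db\Big|\sum_i\epsilon_if_{\x_{i,k}}(\Db)\Big|\ \ge\ \EE|Z_{1,1}|\cdot\frac{H\gamma}{K}.
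\]
The last step averages over $k$ and takes $\Db=\Db_\epsilon$. With $\mu=n/(HK)$ we have $\EE Z_{1,1}^2=\mu$ and $\EE Z_{1,1}^4\le\mu+3\mu^2$. H\"older's inequality gives $\EE|Z_{1,1}|\ge\frac12\min\{\mu,\sqrt\mu\}$, and the claim follows.
\end{proof}

\subsection{Role of the Lipschitz Constant}
We begin by showing that the influence of $\lambda$ is limited.

\begin{proposition}\label{prop:upper}
For $0<p\le1$ and all $m,d,n,\lambda$,
\[
\Delta_n\le C\sqrt{\frac{md}{n}\min\Big\{\log(2+\lambda),\ \frac1p\log\frac{2m}p\Big\}}.
\]
\end{proposition}

\begin{proof}
For any $\Ab$ and $\|\x\|_2\le1$, a minimizer in $\phi_\Ab(\x)$ satisfies $\|\al\|_1\le\|\al\|_p\le1$ and $\|\x-\Ab\al\|_2\le1$. So, as in \cite{seibert}, moving the columns of $\Ab$ by $\varepsilon\le1$ changes $\phi_\Ab$ by at most $2\varepsilon$.

Write $\Ab=\Ab_0\Cb$ in normal form, and let $\Ab_0=\mathbf U\Sg\mathbf V^\top$ be a thin singular value decomposition. Replace the singular values above a level $\Lambda$ by $\Lambda$. This gives $\Sg'$ and $\Ab'=\mathbf U\Sg'\mathbf V^\top\Cb$, with $\|\Ab'\|\le\Lambda\sqrt m$.

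Let $\al$ be optimal for one of $\Ab,\Ab'$. Its reconstruction is $\mathbf U\mathbf z$ with $\|\mathbf z\|_2\le2$. The other matrix gives the same reconstruction once we add $\pm\mathbf V(\Sg^{-1}-\Sg'^{-1})\mathbf z$ to the identity coordinates of $\al$. This raises $\|\al\|_p^p$ by at most $\varepsilon'=m(2/\Lambda)^p$. Choose $\Lambda$ so that $\varepsilon'=\min\{p\varepsilon/(2q),\varepsilon^{1/q}\}$. Then the penalty rises by at most $\varepsilon$, so $|\phi_\Ab-\phi_{\Ab'}|\le\varepsilon$ on the ball. Moreover $\log\Lambda\le\frac Cp\log\frac{2m}{p\varepsilon}$.

The covering numbers of the cost functions in the supremum norm therefore satisfy
\[
\log\mathcal N_{3\varepsilon}\le md\log\big(1+2\min\{\lambda,\Lambda\sqrt m\}/\varepsilon\big).
\]
Dudley's bound $\mathcal R_n\le Cn^{-1/2}\int_0^1\sqrt{\log\mathcal N_\varepsilon}\,d\varepsilon$ completes the proof.
\end{proof}

The lower bound needs two lemmas. For a vector $u$ whose entries sum to one, call $X=\|u\|_p^p-1$ its \emph{excess}. A \emph{vertex} is a standard basis vector.

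\begin{lemma}\label{lem:vertex}
Let $p\le\frac12$. The excess is nonnegative. If $X\le\frac16$, then $u$ is within $\ell_1$-distance $(3X)^{1/p}$ of a vertex.
\end{lemma}

\begin{proof}
We have $\|u\|_p\ge\|u\|_1\ge1$. Let $u_k$ have the largest modulus and put $Y=\sum_{l\ne k}|u_l|^p$. From $1\le\|u\|_1\le\frac76|u_k|^{1-p}$ we get $|u_k|^p\ge\frac67$, so $Y\le\frac12$. Therefore $|u_k-1|\le\sum_{l\neq k}|u_l|\le Y^{1/p}\le Y/2$. It follows that $|u_k|^p\ge1-Y/2$, that is, $Y\le2X$. The distance to the $k$th vertex is at most $2(2X)^{1/p}\le(3X)^{1/p}$.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $M\ge3k$ and $P=\lceil10M^{3/2}/k\rceil$. There are $h_1,\dots,h_M\in\{1,\dots,P\}^k$ such that, for every $u\in\R^k$, more than $M-3k$ indices $l$ satisfy $|\langle h_l,u\rangle|\ge\|u\|_\infty/2$.
\end{lemma}

\begin{proof}
Choose the entries independently and uniformly. If $\|u\|_\infty=1$, then $|\langle h_l,u\rangle|\le1$ has probability at most $3/P$. At most $(3kP)^k$ such $u$ lie on the grid $(kP)^{-1}\mathbb Z^k$. The probability that the event occurs for $3k$ indices at one of these points is at most
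\[
(3kP)^k\binom M{3k}(3/P)^{3k}\le\big(81M^3/(kP)^2\big)^k<1.
\]
Rounding an arbitrary $u$ with $\|u\|_\infty=1$ to the grid changes each inner product by at most $\frac12$.
\end{proof}

\begin{proposition}\label{prop:small}
Let $C\le m\le d\le e^m$, $\max\{m^{-1},d^{-1/3}\}\le p\le10^{-7}/\log^2m$ and $\lambda\ge m^{C/p}$. Then the cost stores at least $c\,md\,p^{-1}\log(1/p)$ bits with margin $c$ and one probe.
\end{proposition}

In the proof, the signal selects a stored vector, a tree of gates selects one of its entries, and the coefficients must guess the digits of that entry. Redundant integer checks make the guess precise enough to expose the last digit.

\begin{proof}
\emph{Parameters.} Put $G=\lfloor10^{-6}/p\rfloor$ and $J=\lfloor d/4\rfloor$. Let $N=2^\ell$ and $Q=2^\nu$ be the largest powers of two with $N\le10^{-6}m$ and $Q\le\sqrt G$. The assumptions give $G\ge\ell^2$, so $w=G/\ell\ge\sqrt G$. The number $\xi=2^{-1/p}$ is smaller than any fixed power of $1/m$.

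Arrange $H=JNG\nu$ bits as digits $y_{j,i,k}\in\{0,\dots,Q-1\}$, where $j\le J$, $i\in\{0,1\}^\ell$ and $k\le G$. This $H$ has the required order. Put $\theta_j(i)=\sum_ky_{j,i,k}Q^{-k}\in[0,1)$.

A volume argument gives an absolute constant $\delta\le\frac1{10}$ and at least $e^m$ points of norm at most $\frac12$ in $\R^{\lfloor m/20\rfloor}$ with mutual distances at least $10\delta$. From them we take three families of distinct tags $\tb_j$, $\tb_i$ and $\tb_{k,\kappa}$, where $1\le\kappa\le\nu$. Finally, take $h_1,\dots,h_{4G}\in\{1,\dots,P\}^G$ from Lemma~\ref{lem:spread}, and set $Z=GPQ\le81G^2$.

\emph{Gates.} For $1\le r\le\ell$, apply Lemma~\ref{lem:spread} in dimension $k_r=2^{\ell-r}+1$ with $M_r=1000r^2k_r$. Write the resulting vectors as $(h'_l,h''_l)\in\R\times\R^{k_r-1}$. Their entries are at most $m^2$. Define
\[
\Gamma_r(s,e)=\frac1{M_r}\sum_l\big|s+m^{-4}\langle h_l'',e\rangle/h'_l\big|^p .
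\]
With $\eta_r=3/(1000r^2)+p\log(2m^6)$ we have $\sum_r\eta_r\le0.01$ and
\begin{align}
\Gamma_r(s,e)&\ge(1-\eta_r)\max\{|s|,\|e\|_\infty\}^p&&\text{always},\label{eq:G1}\\
|\Gamma_r(s,e)-1|&\le4p/m&&\text{if }|s-1|\le1/m,\ \|e\|_\infty\le4.\label{eq:G2}
\end{align}
The first estimate is the lemma applied to $(s,m^{-4}e)$. In the second, every form is within $2/m$ of one.

\emph{The program.} A \emph{selector} is a vector of variables whose entries are required to sum to a common variable $\zeta$. We use
\begin{itemize}
\item a selector $b$ indexed by $j$, and a selector $b'$ indexed by $i$;
\item for each $k\le G$, a selector $u_k$ indexed by those pairs $(y,\kappa)$, $0\le y<Q$, $0\le\kappa\le\nu$, for which $\kappa=0$ or the $\kappa$th bit of $y$ is one;
\item for each $l\le4G$, a selector $v_l$ indexed by $z\in\{0,\dots,Z\}$.
\end{itemize}
The other variables are functions $a^r:\{0,1\}^{\ell-r}\to\R$ for $1\le r\le\ell$. For $o\in\{0,1\}$ we abbreviate
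\[
a^0=\sum_jb_j\theta_j,\quad e_{r,o}=a^r-a^{r-1}(o,\cdot),\quad s_{r,o}=\sum_{i:\,i_r\ne o}b'_i,\quad \hat y_k=\sum_{y,\kappa}y\,u_k(y,\kappa).
\]
The remaining equations are
\begin{equation}\label{eq:constraints}
a^\ell=\sum_k\hat y_kQ^{-k},\qquad \sum_zz\,v_l(z)=\langle h_l,\hat y\rangle\quad(l\le4G),\qquad \sum_{k,y,\,\kappa\ge1}u_k(y,\kappa)=\zeta.
\end{equation}
The cost and the output are
\begin{gather*}
G\|b\|_p^p+G\|b'\|_p^p+\sum_k\|u_k\|_p^p+\sum_l\|v_l\|_p^p+w\sum_{r,o}\Gamma_r(s_{r,o},e_{r,o}),\\
\Big(\zeta/2,\ \sum_jb_j\tb_j,\ \sum_ib'_i\tb_i,\ \sum_{k,y,\,\kappa\ge1}u_k(y,\kappa)\tb_{k,\kappa}\Big).
\end{gather*}
There are $9G+4$ equations, $2\sum_rM_r\le m/20$ gate forms, and at most $J+N+400G^3$ selector entries. So the program is admissible. Writing $\zeta=\sum_jb_j$ shows that $\|\Tb\|\le1$.

To the $\kappa$th bit of $y_{j,i,k}$ we assign the signal $\x=(\frac12,\tb_j,\tb_i,\tb_{k,\kappa})$. We claim that
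\begin{equation}\label{eq:gap}
V_0(\x)\le8G+4/m\ \text{ if the bit is one},\qquad V_\delta(\x)\ge8G+\tfrac1{10}\ \text{ if it is zero}.
\end{equation}
Call the gate $(r,o)$ \emph{closed} if $o=i_r$, and \emph{open} otherwise.

Suppose the bit is one. Put $b,b'$ at the vertices $j,i$, and set $a^r=a^{r-1}(i_r,\cdot)$. Put $u_k$ at $(y_{j,i,k},\kappa)$, every other $u_{k'}$ at $(y_{j,i,k'},0)$, and each $v_l$ at the integer $\langle h_l,\hat y\rangle$. The selectors cost $7G$ and the closed gates cost nothing. By \eqref{eq:G2}, the open gates cost at most $G+4/m$.

Conversely, take a solution of cost below $8G+\frac1{10}$ whose output is within $\delta$ of $\x$. We show that the bit is one. Since $|\zeta-1|\le2\delta$, dividing by $\zeta$ multiplies the cost by at most $1+4\delta p$. We may thus assume that $\zeta=1$, that the output is within $4\delta$ of $\x$, and that
\begin{equation}\label{eq:budget}
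(\text{weighted sum of the excesses})+(\text{cost of the gates})\le G+\tfrac17 .
\end{equation}

\emph{Step 1: almost nothing is saved at the open gates.} As $s_{r,0}+s_{r,1}=1$, estimate \eqref{eq:G1} shows that the gates cost at least $G-w/100$. So $b$ and $b'$ have excess at most $\frac16$. By Lemma~\ref{lem:vertex} they are within $\xi$ of vertices, and the tags force these to be $j$ and $i$.

By \eqref{eq:G1}, the open gates alone now cost at least $G-w(0.01+\ell\xi)$. The closed gates therefore cost at most $w/4$, which gives $\|e_{r,i_r}\|_\infty\le\xi$. Consequently $\|a^r\|_\infty\le2$ for all $r$, and \eqref{eq:G2} shows that the open gates cost at least $G-4/m$. By \eqref{eq:budget}, the weighted excesses and the cost of the closed gates add up to at most $\frac16$.

\emph{Step 2: the entry is read precisely.} Lemma~\ref{lem:vertex} now puts $b$ within $G^{-1/p}$ of the vertex $j$, and \eqref{eq:G1} gives $\|e_{r,i_r}\|_\infty\le w^{-1/p}$. Hence
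\begin{equation}\label{eq:entry}
|a^\ell-\theta_j(i)|\le(\ell+1)G^{-1/(2p)}.
\end{equation}

\emph{Step 3: the digits are correct.} Each $u_{k'}$ is within $\xi$ of a vertex $(\bar y_{k'},\bar\kappa_{k'})$. Each $v_l$, with excess $X_l$, is within $(3X_l)^{1/p}\le\xi$ of a vertex $\bar z_l$. By \eqref{eq:constraints}, the integers $\bar z_l$ and $\langle h_l,\bar y\rangle$ differ by at most $2Z\xi<1$, so they are equal. Therefore
\[
|\langle h_l,\hat y-\bar y\rangle|\le Z(3X_l)^{1/p}\qquad\text{for all }l.
\]
By Lemma~\ref{lem:spread}, the left side is at least $\|\hat y-\bar y\|_\infty/2$ for more than $G$ indices. One of them has $X_l\le1/(6G)$, so $\|\hat y-\bar y\|_\infty\le2ZG^{-1/p}$. Together with \eqref{eq:entry} this yields
\[
\Big|\sum_{k'}\bar y_{k'}Q^{-k'}-\theta_j(i)\Big|\le(\ell+1+2Z)G^{-1/(2p)}<G^{-G/2}\le Q^{-G}.
\]
Both numbers on the left are multiples of $Q^{-G}$. Thus $\bar y_{k'}=y_{j,i,k'}$ for all $k'$.

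The last equation in \eqref{eq:constraints} shows that exactly one $\bar\kappa_{k'}$ is nonzero. The last block of the output is within $G\xi$ of its tag, so $(k',\bar\kappa_{k'})=(k,\kappa)$. Hence $(y_{j,i,k},\kappa)$ is an index of $u_k$, which means that the bit is one. This proves \eqref{eq:gap}.

\emph{The margin.} Apply Proposition~\ref{prop:real} with $\varepsilon=\frac1{20}$, $\bar V=8G+\frac1{20}\le1/p$ and $\Theta=m$. A zero bit gives $f_{\bar\x}(\Db)\ge\delta^2/16$. A one bit gives
\[
f_{\bar\x}(\Db)\le\frac{\delta^2}{16}\Big(1-\frac1{40\bar V}\Big)^{q/p}\le\frac{\delta^2}{16}e^{-q/40}.
\]
The signals do not depend on the bits, so the proof is complete.
\end{proof}

\subsection{Role of the Exponent}
For fixed $p$ the gates above leak too much, and we compensate with a code. In this subsection constants may depend on $p$ and $q$. For $p\ne2$ define
\begin{equation}\label{eq:dstar}
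d_*=\begin{cases}\min\{d,e^m\},&p\le1,\\ \min\{d,m^{p'/2}\},&1<p<2,\quad p'=p/(p-1),\\ m,&p>2.\end{cases}
\end{equation}
Let $Q=2^{\lceil\sqrt{\log m\log\log m}\rceil}$, and call a number \emph{moderate} if it lies between $Q^{-C}$ and $Q^C$. Let $N=Q^\nu=2^\ell$ be the largest power of $Q$ with $Q^{C_1}N\le m/20$, where $C_1$ is fixed below. For large $m$ we have $\nu\ge2$ and $\ell<Q$, and $(2\nu)^\nu$ is moderate. Put $\Yf=\mathbb F_Q^\nu$. Averages and $L_2$ norms on $\Yf$ refer to the uniform measure.

The first lemma is the classical local decoding of Reed--Muller codes, see \cite{yekhanin}.

\begin{lemma}\label{lem:code}
There is $\If\subset\Yf$ with $|\If|\ge N/(2\nu)^\nu$ such that every map $\If\to\{0,1\}$ extends to a map $v:\Yf\to\{0,1\}$ with
\begin{equation}\label{eq:parity}
\sum_{\tau\in\mathbb F_Q\setminus\{0\}}v(z+\tau y)\equiv v(z)\pmod 2\qquad\text{for all }y,z\in\Yf.
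\end{equation}
\end{lemma}

\begin{proof}
Let $\If$ be a product of $\nu$ sets of size $\lfloor Q/\nu\rfloor$. Interpolate on it by a polynomial of total degree at most $Q-\nu\le Q-2$. Its sum along each line vanishes, because $\sum_\tau\tau^k=0$ for $0\le k\le Q-2$. Compose it with an additive map $\mathbb F_Q\to\mathbb F_2$ that fixes $1$.
\end{proof}

Changing the signs of some values of $v$ preserves \eqref{eq:parity}. The next lemma uses this freedom.

\begin{lemma}\label{lem:tags}
Let $0<\delta\le\frac14$. Assume $J\le e^m$ if $p\le1$, $J\le c\delta^{p'}N^{p'/2}$ if $1<p<2$, and $J\le N$ if $p>2$. There are unit vectors $\tb_1,\dots,\tb_J\in\R^{\lfloor m/20\rfloor}$ with the following property. For any $v_1,\dots,v_J:\Yf\to\{0,1\}$, the signs of the values can be changed so that $\|\sum_kb_k\tb_k-\tb_j\|_2\le\delta$ implies
\[
\|b\|_p^p\ge1+c\Big\|\sum_kb_kv_k-v_j\Big\|_{L_2}^p-C\delta^{\min\{p,1\}}.
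\]
\end{lemma}

\begin{proof}
Put $\bar p=\min\{p,2\}$. We first choose signs such that $\|\sum_k b_kv_k\|_{L_2}\le C\|b\|_{\bar p}$ for all $b$. For $p\le1$ any signs will do. For $p>1$ take independent random signs. By contraction, the expected $\ell_{\bar p}\to\ell_2$ norm of $[v_1,\dots,v_J]$ is at most $\sqrt{\pi/2}$ times that of a standard Gaussian $N\times J$ matrix. Chevet's inequality bounds the latter by $C(\sqrt N+J^{1-1/\bar p})\le C\sqrt N$.

It remains to prove the inequality with the $\ell_{\bar p}$-distance from $b$ to the vertex $j$ in place of the $L_2$ norm. Let $Y^p=\sum_{k\ne j}|b_k|^p$.

If $p\le1$, a volume argument gives tags with $|\langle\tb_j,\tb_k\rangle|\le\mu$ for $j\ne k$ and an absolute constant $\mu<1$. Then $|b_j-1|\le\delta+\mu Y$, and so $\|b\|_p^p\ge1-\delta^p+(1-\mu^p)Y^p$.

If $1<p<2$, draw $2J$ random vectors from $\{\pm N^{-1/2}\}^N$. By Khintchine's inequality, $\sum_{k\ne j}|\langle\tb_j,\tb_k\rangle|^{p'}$ has mean at most $2J(p'/N)^{p'/2}\le\delta^{p'}/2$. So for some draw we can keep $J$ vectors for which this sum is at most $\delta^{p'}$. Then $|b_j-1|\le\delta(1+Y)$, and so $\|b\|_p^p\ge1-2p\delta+Y^p/2$.

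In both cases $Y^p+|b_j-1|^p\le C(Y^p+\delta^p)$, which gives the claim. If $p>2$, take orthonormal tags. Then $b$ is within Euclidean distance $\delta$ of the vertex, and $\|b\|_p^p\ge1-p\delta$.
\end{proof}

\begin{proposition}\label{prop:fixed}
Let $p\ne2$, $C\le m\le d$ and $\lambda\ge m^C$. Then the cost stores at least $Q^{-C}md_*$ bits with margin $Q^{-C}$ and $4Q$ probes.
\end{proposition}

\begin{proof}
At first we allow \emph{planar} cost terms $(l_1^2+l_2^2)^{p/2}$, where $l_1,l_2$ are linear forms. The parameters $M,B,\theta,W_1,M_1,W_0,\delta,R$ chosen below are moderate, with exponents that do not depend on $C_1$.

\emph{A parity test.} Let $M=Q^{4/|p-2|}$, and for $\iota\in\{0,1\}$ put
\[
\omega_\iota(u)=\min_w\,(M^2u^2+w^2)^{p/2}+|\iota-w|^p.
\]
Then $\omega_0(u)=|Mu|^p$, and $\omega_1(0)=\chi_0:=\min\{1,2^{1-p}\}$. For $|u|\ge1$ we have $\omega_1(u)-\omega_0(u)=\chi_\infty+O(Q^{-2})$, where $\chi_\infty=0$ if $p<2$ and $\chi_\infty=1$ if $p>2$. Indeed, for $p<2$ the difference is nonnegative, and $w=1$ bounds it by $M^{p-2}$. For $p>2$, the choice $w=0$ bounds it by one. The minimizer then satisfies $M^{p-2}w^2\le1$, so $|1-w|^p\ge1-pQ^{-2}$. Hence for each integer $S$ with $|S|<Q$,
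\begin{equation}\label{eq:test}
\sum_{h=-Q}^{Q-1}(-1)^h(\omega_1-\omega_0)(S-h)=(-1)^S(\chi_0-\chi_\infty)+O(1/Q),\qquad\chi_0\ne\chi_\infty.
\end{equation}
Let $B\ge1$ bound $\omega_0,\omega_1$ on $[-3Q,3Q]$. By the triangle inequality, $\omega_\iota^{1/\max\{p,1\}}$ varies by at most $|M(u-u')|^{\min\{p,1\}}$ between $u$ and $u'$. So we can choose $\theta\le Q^{-4}/B$ such that, on this interval, a change of $u$ by at most $Q^2\theta$ changes $\omega_\iota(u)$ by at most $Q^{-2}$.

\emph{Gates.} Let $\Gamma(s,e)=W_1(M_1^2s^2+e^2)^{p/2}$. Its \emph{surplus} $\Gamma(s,e)-\Gamma(s,0)$ is nonnegative and increases with $|e|$. For $p<2$ call $s=0$ closed and $s=1$ open. For $p>2$ exchange the two names. We require that
\begin{itemize}
\item the closed surplus at $|e|=\theta$ is at least $(B+2)/\theta$;
\item the open surplus at $|e|=2$ is at most $Q^{-3}$.
\end{itemize}
The surplus at $s=0$ is $W_1|e|^p$, so one requirement can be met by the choice of $W_1$. The surplus at $s=1$ is at most $W_1M_1^{p-2}e^2$ if $p<2$, and at least this if $p>2$. So a large $M_1$ meets the other.

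\emph{The program.} Take $W_0\ge Q^2(B+2)^2$ with $cW_0\theta^{2p}\ge B+2$, where $c$ is the constant in the conclusion of Lemma~\ref{lem:tags}. Put $W=W_0+\ell W_1M_1^p$. Let $\delta$ be a sufficiently small moderate number, and let $J\le d/4$ be as large as Lemma~\ref{lem:tags} permits. Encode $J|\If|\ge Q^{-C}md_*$ bits as $v_1,\dots,v_J$ by Lemma~\ref{lem:code}, and choose their signs by Lemma~\ref{lem:tags}.

Fix a basis $y_1,\dots,y_\ell$ of $\Yf$ over $\mathbb F_2$. The variables are $b\in\R^J$, functions $a^1,\dots,a^\ell,w:\Yf\to\R$, and scalars $h$, $\iota$ and $s_{r,o}$ for $r\le\ell$, $o\in\{0,1\}$. There are no equations. Put
\[
a^0=\sum_kb_kv_k,\qquad e_{r,o}(y)=a^r(y)-a^{r-1}(y+oy_r),\qquad S(y)=\sum_{\tau\ne0}a^\ell(\tau y).
\]
The output is $(\sum_kb_k\tb_k,s,h,\iota)/(2Q)$, and the cost is
\[
W_0\|b\|_p^p+\sum_{r,o}\avg_y\Gamma(s_{r,o},e_{r,o}(y))+\avg_y\Big[\big(M^2(S(y)-h)^2+w(y)^2\big)^{p/2}+|\iota-w(y)|^p\Big].
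\]
Consider the bit $|v_j(z)|$, where $z=\sum_rz_ry_r\in\If$. Its probes are $\x=(\tb_j,s,h,\iota)/(2Q)$ with $h\in\{-Q,\dots,Q-1\}$ and $\iota\in\{0,1\}$, where $s_{r,o}$ is closed for $o=z_r$ and open otherwise. They lie in the unit ball. Put
\[
S^*(y)=\sum_{\tau\ne0}v_j(z+\tau y),\qquad \Omega=\avg_y\omega_\iota(S^*(y)-h)\in[0,B].
\]
We claim that
\begin{equation}\label{eq:value}
W+\Omega-CQ^{-2}\le V_{\delta/(2Q)}(\x)\le V_0(\x)\le W+\Omega+CQ^{-2}.
\end{equation}

For the upper estimate, put $b$ at the vertex $j$, set $a^r(y)=a^{r-1}(y+z_ry_r)$, and choose $w$ optimally. Then $S=S^*$. The closed gates have no surplus, and the open ones have total surplus at most $\ell Q^{-3}$.

For the lower estimate, take a point of cost at most $W+\Omega$ whose output is within $\delta/(2Q)$ of $\x$. Reset $s,h,\iota$ to the values in the probe. Each moves by at most $\delta$. Since $\text{cost}^{1/\max\{p,1\}}$ is subadditive, the cost changes by at most $Q^{-2}$ when $\delta$ is small enough. For small $\delta$, Lemma~\ref{lem:tags} also gives
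\[
W_0\|b\|_p^p\ge W_0+cW_0\|a^0-v_j\|_{L_2}^p-Q^{-2}.
\]
Thus the first two parts of the cost total at least $W-Q^{-2}$. Moreover, $cW_0\|a^0-v_j\|_{L_2}^p$ and every averaged surplus are at most $B+2$. By Markov's inequality, each of the $\ell+1\le Q$ functions $a^0-v_j$ and $e_{r,z_r}$ exceeds $\theta$ in modulus on at most a fraction $\theta$ of $\Yf$.

Translations and the maps $y\mapsto\tau y$ with $\tau\neq0$ are bijections. Therefore $|S-S^*|\le Q^2\theta$ outside a fraction $Q^2\theta$ of $\Yf$. The last part of the cost has nonnegative terms, so it is at least $\Omega-Q^{-2}-BQ^2\theta\ge\Omega-2Q^{-2}$. This proves \eqref{eq:value}.

\emph{Removing the planar terms.} Replace each of them by
\[
\frac1{c_pR}\sum_{k=1}^R\big|l_1\cos\tfrac{2\pi k}R+l_2\sin\tfrac{2\pi k}R\big|^p,\qquad c_p=\frac1{2\pi}\int_0^{2\pi}|\cos t|^p\,dt.
\]
As $|\cos|^p$ is H\"older continuous, the relative error is $O(R^{-\min\{p,1\}})$. So \eqref{eq:value} persists for a moderate $R$, which we take divisible by four.

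Apart from $b$, there are now at most $(2\ell+2)RN\le2QRN$ forms. Fix $C_1$ with $2QR\le Q^{C_1}$. Then the program is admissible. Both arguments of each planar term occur among the forms, so $s,h,\iota$ are linear combinations of the weighted forms with coefficients at most $m^C$. Thus we can take $\|\Tb\|\le m^C$.

\emph{The margin.} Apply Proposition~\ref{prop:real} with tolerance $\delta/(2Q)$, $\bar V=2W$ and $\varepsilon=Q^{-2}$. Since $W\ge Q^2(B+2)^2$, Taylor's formula gives
\[
f_{\bar\x}(\Db)=\psi(W)+\psi'(W)\big(\Omega+O(Q^{-2})\big),
\]
where $\psi'(W)$ is moderate. Sum over the $4Q$ probes with the signs $(-1)^{h+\iota+1}$. By \eqref{eq:parity}, every $S^*(y)$ has the parity of $v_j(z)$. By \eqref{eq:test}, the sum equals
\[
\psi'(W)\big((-1)^{v_j(z)}(\chi_0-\chi_\infty)+O(1/Q)\big).
\]
Its sign reveals the bit, and its modulus is at least $Q^{-C}$.
\end{proof}

For $p=2$ the surplus of a gate does not depend on $s$, and the construction fails. No other construction can replace it.

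\begin{proposition}\label{prop:two}
For $p=2$ and all $m,d,n,\lambda$, we have $\Delta_n\le C\log(2n)\sqrt{\min\{m,d\}/n}$.
\end{proposition}

\begin{proof}
Let $\Sg=\lambda^2\Db\Db^\top$, which has rank at most $r=\min\{m,d\}$. The ridge cost
\[
E_\x(s)=\min_{\al}\|\x-\lambda\Db\al\|_2^2+s\|\al\|_2^2=\|\x\|_2^2-\x^\top\Sg(s\mathbf I+\Sg)^{-1}\x
\]
lies in $[0,1]$ and increases with $s$. Lagrange duality for the constraint $\|\al\|_2^2\le R$ gives
\[
f_\x(\Db)=\inf_{R>0}\sup_{s>0}\ \tfrac12\big(E_\x(s)-sR\big)+R^{q/2}.
\]
Restricting $R$ to $[n^{-2/q},1]$ raises this by at most $1/n$. Restricting $s$ to $[1/n,n^{2/q}]$ then lowers it by at most $1/n$, because $E_\x(s)-sR\le E_\x(1/n)$ for all excluded $s$. The restricted cost $\tilde f_\x(\Db)$ is a $\frac12$-Lipschitz function of $E_\x$ in the supremum norm on this interval.

Cover the interval by $O(\log 2n)$ intervals $[s_0/2,s_0]$. On each of them,
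\[
\Sg(s\mathbf I+\Sg)^{-1}=\sum_{l\ge0}(1-s/s_0)^l\,\mathbf M_{s_0,l},\qquad \mathbf M_{s_0,l}=s_0^l\,\Sg(s_0\mathbf I+\Sg)^{-l-1},
\]
and $\|\mathbf M_{s_0,l}\|_F\le\sqrt r$. Put $\Phi_\x(\Db)=(2^{-l/2}\x^\top\mathbf M_{s_0,l}\x)_{s_0,l}$. By Cauchy--Schwarz,
\[
|\tilde f_\x(\Db)-\tilde f_\x(\Db')|\le\|\Phi_\x(\Db)-\Phi_\x(\Db')\|_2.
\]
Under this condition, the vector contraction inequality \cite{maurer} states that
\[
\EE\sup_\Db\sum_i\epsilon_i\tilde f_{\x_i}(\Db)\le\sqrt2\,\EE\sup_\Db\sum_{i,s_0,l}\epsilon_{i,s_0,l}\,\Phi_{\x_i}(\Db)_{s_0,l}.
\]
Since $\EE\|\sum_i\epsilon_i\x_i\x_i^\top\|_F\le\sqrt n$, the right side is at most $\sqrt2\sum_{s_0,l}2^{-l/2}\sqrt{rn}\le C\log(2n)\sqrt{rn}$. This bounds $\mathcal R_n$, and hence $\Delta_n$.
\end{proof}

\subsection{Main Result}
\begin{theorem}\label{thm:main}
Fix $q>0$ and let $C\le m\le d$. The following hold for all $n\ge1$.
\begin{enumerate}
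\item[(a)] If $d\le e^m$, $\max\{m^{-1},d^{-1/3}\}\le p\le c/\log^2m$ and $\lambda\ge m^{C/p}$, then
\[
c\min\Big\{1,\sqrt{\frac{md\log(1/p)}{p\,n}}\Big\}\le\Delta_n\le C\min\Big\{1,\sqrt{\frac{md\log m}{p\,n}}\Big\}.
\]
\item[(b)] If $p\ne2$ is fixed and $\lambda\ge m^C$, then with $d_*$ from \eqref{eq:dstar},
\[
\Delta_n\ge e^{-C\sqrt{\log m\log\log m}}\,\min\Big\{1,\sqrt{\frac{md_*}n}\Big\}.
\]
\item[(c)] If $p=2$, then $\Delta_n\le C\log(2n)\sqrt{m/n}$ for every $\lambda$.
\end{enumerate}
The constants depend only on $q$ in (a) and (c), and only on $p$ and $q$ in (b). Each lower bound holds for one finitely supported distribution that depends on neither $n$ nor $\lambda$.
\end{theorem}

The two sides of (a) agree up to a constant whenever $p\le m^{-a}$ for a fixed $a>0$. If in addition $\lambda=m^{C/p}$, the constant \eqref{eq:beta} is of order $md\,p^{-1}\log m$, and therefore
\begin{equation}
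\Delta_n\asymp\min\{1,\sqrt{\beta/n}\}.
\end{equation}
In this range, the estimate of \cite{seibert} can be improved by the factor $\sqrt{\log n}$ and by no more.

\begin{proof}
The lower bound in (a) follows from Propositions~\ref{prop:dist} and~\ref{prop:small}. The upper bound follows from Proposition~\ref{prop:upper}, since $p\ge1/m$ and $\Delta_n\le\frac12$. Part (b) follows from Propositions~\ref{prop:dist} and~\ref{prop:fixed}, and part (c) is Proposition~\ref{prop:two}. In both constructions, $\lambda$ enters the dictionaries but not the signals.
\end{proof}

\begin{example}
Take $d=m$ and $q=1$, and let $\lambda$ and $n$ be large. For $p=2$, the quantity $n\Delta_n^2$ is $O(m\log^2n)$. For each of $p=\frac12$, $1$, $1.99$, $2.01$ and $4$, it is at least $m^{2-o(1)}$. For $p=m^{-1/3}$ it is of exact order $m^{7/3}\log m$, although the dictionary has only $m^2$ entries.
\end{example}

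\section{Conclusion}
Both factors of the driving constant $md\log L$ reflect actual behavior of the sparse coding cost. For polynomially small $p$ their product is attained up to a constant, and raising $\lambda$ beyond $m^{C/p}$ has no further effect on the order of the deviation. Among fixed exponents, only $p=2$ allows a polynomial improvement for square dictionaries at all weights.

Our lower bounds concern the uniform deviation, which is the quantity estimated in \cite{seibert}. They require a large weight $\lambda$, and they do not bound the excess risk of a learning algorithm. We have not determined whether $\log m$ or $\log(1/p)$ is the right factor in Theorem~\ref{thm:main}(a) when $1/p=m^{o(1)}$, nor whether the subpolynomial loss in part (b) is necessary.

\end{document}
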